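# THE PRICE OF ORTHOGONALITY IN SEMISEPARABLE INCOMPLETE CHOLESKY FACTORIZATION OF INTERFACE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal dropping makes incomplete Cholesky factorization breakdown free. We ask what this guarantee costs in conditioning when the rank is prescribed. We answer the question for factorizations in sequentially semiseparable form (nested bases, blocks of bounded size), applied to a class of $N\times N$ interface matrices that contains the Schur complement of the five-point Neumann model problem. For every fixed rank $r\ge1$, the smallest condition number attainable by orthogonal dropping is $N^{1/(2r)}$ up to logarithmic factors. No choice of retained directions does better, and an explicit choice with blocks of size one attains this order. Rational preconditioners of the same rank reach $N^{1/(2r+1)}$, so orthogonality costs half a unit of rank. In the same setting, truncated SVD with a fixed rank or threshold leaves a condition number of order at least $N$.

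**Key words.** incomplete Cholesky, orthogonal dropping, semiseparable matrices, conditioning analysis, Schur complement

**AMS subject classifications.** 65F08, 65F35

## 1. Introduction

We consider preconditioners $B=R^TR$ for a symmetric positive definite (SPD) system $Au=b$ of order $N$. The factor $R$ is obtained by Cholesky elimination, during which the off-diagonal part of the computed rows is repeatedly replaced by a matrix of low rank. The dropping is called orthogonal if the discarded component is orthogonal to the retained one. Such dropping can only increase the Schur complements, and therefore never causes a breakdown [7, 12].

Napov [9] bounded the condition number $\kappa(B^{-1}A)$ in terms of the accuracies of the individual dropping steps, and later extended the analysis to a sparse factorization [10]. Estimates for scaled hierarchical factorizations, including a model problem analysis, are given in [13, 14]. Near-optimality of hierarchical compression in the Frobenius norm is studied in [1]. These results do not determine the best conditioning that orthogonal dropping can achieve with a given rank.

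The question is prompted by the experiments in [9, section 4]. There $A$ is the interface Schur complement of a five-point discretization, and the condition number grows with $N$ when the SVD is truncated at a fixed threshold. Is this growth due to the low rank, to the orthogonality requirement, or to the SVD?

We separate the three causes for the sequentially semiseparable (SSS) factorization with blocks of bounded size. For the interface matrices defined in section 2.3, whose own condition number is of order $N$, and for a fixed rank $r\ge1$, the outcome is as follows.

| Preconditioner | Order of $\kappa(B^{-1}A)$ |
|---|---|
| best SPD matrix of off-diagonal rank $r$ | $N^{1/(2r+1)}$ |
| best orthogonal dropping of rank $r$ | $N^{1/(2r)}$, up to logarithmic factors |
| truncated SVD, fixed rank or threshold | at least $N$ |

The first line serves as a benchmark. Its order is the one given by classical rational approximation of the square root; see, e.g., [8]. The second line is our main result. Its lower bound holds for every dropping rule, including rules that inspect the whole matrix. Its upper bound is attained with explicit directions and blocks of size one. For $r=1$, the order is that of the tridiagonal probing preconditioner analyzed by Chan and Mathew [4] on a Dirichlet model problem. The third line shows that the growth observed in [9] persists for the SSS variant.

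All three growth rates arise from the interaction of many steps. At any single cut, dropping the entire off-diagonal block gives a condition number of only $O(\log^2N)$, by Lemma 3.2(b) below.

Section 2 describes the factorization and the class of matrices. Section 3 contains the bounds, and section 4 verifies that they apply to the model problem. Section 5 gives concluding remarks.

**Notation.** Intervals are sets of consecutive integers, and $|J|$ is the cardinality of $J$. Vectors are extended by zero to $\mathbb Z$, and $u1_J$ is $u$ with its entries outside $J$ set to zero. We write $\|u\|$ for the Euclidean norm, $\|u\|_G^2=u^*Gu$, and $\hat u(\xi)=\sum_xu_xe^{-i\xi x}$ for $|\xi|\le\pi$. Positive constants $c,C$ are independent of $N\ge3$ and may change from line to line. The relation $X\asymp Y$ means $cY\le X\le CY$.

## 2. Factorization algorithm

### 2.1. General setting

Partition the indices into $\ell+1$ consecutive blocks of size at most $m$, and let $N_k$ be the last index of block $k$. Subscripts in the algorithm refer to blocks, and $Q_0$ is empty.

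**Algorithm 2.1.** For $k=1,\dots,\ell+1$:

1. Compute block row $k$, with $R_{k,k}$ upper triangular, from
$$R_{k,k}^TR_{k,j}=A_{k,j}-R_{1:k-1,k}^TR_{1:k-1,j},\qquad j\ge k.$$
2. If $k\le\ell$, choose $Z_k$ with $r_k\ge0$ orthonormal columns, and set
$$Q_k=\operatorname{diag}(Q_{k-1},I)Z_k,\qquad R_{1:k,k+1:\ell+1}\leftarrow Q_kQ_k^TR_{1:k,k+1:\ell+1}.$$

We call $B=R^TR$ an *orthogonal dropping preconditioner of rank* $\max_kr_k$. The *off-diagonal rank* of a matrix $G$ is $\max_k\operatorname{rank}G_{1:k,k+1:\ell+1}$.

### 2.2. Relation to existing methods

Algorithm 2.1 is the SSS pattern of [9], which is modeled on [7], with nested bases $Q_k$. Nestedness is what allows the factor to be stored in SSS form with ranks $r_k$. It holds automatically if the columns of $Q_k$ lie in the range of the block being approximated, as they do for truncated SVD and for QR with column pivoting. We impose no accuracy requirement.

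### 2.3. Interface matrices

For sequences on $\mathbb Z$ and for vectors in $\mathbb R^N$, respectively, define
$$
\mathcal E(u)=\sum_{x<y}\frac{|u_x-u_y|^2}{(y-x)^2}=\frac1{2\pi}\int\Big(\pi|\xi|-\frac{\xi^2}2\Big)|\hat u|^2d\xi,
\qquad
\mathcal E_N(u)=\sum_{1\le x<y\le N}\frac{|u_x-u_y|^2}{(y-x)^2}+\frac{\|u\|^2}N .
$$
Let $d_x=\min(x,N+1-x)$. We say that $A$ is an *interface matrix* if, for a fixed symmetric Toeplitz matrix $T$ on $\mathbb Z$ with symbol $\hat T(\xi)\asymp|\xi|$, there holds

- (A1) $\|u\|_A^2\asymp\mathcal E_N(u)$;
- (A2) $|A_{xy}|+|T_{xy}|\le C(1+|x-y|)^{-2}$;
- (A3) $|A_{xy}-T_{xy}|\le C\log N/\min(d_x,d_y)^2$ for $x,y\in[1,N]$.

Thus $A$ defines a discrete $H^{1/2}$ norm and is nearly Toeplitz away from the ends. Note that $T$ has zero row sums and that $\kappa(A)\asymp N$. The constants below may depend on $m$, on $T$, and on the constants in (A1)–(A3).

## 3. Analysis

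### 3.1. Preliminaries

We first express the algorithm in terms of subspaces. Let $I_k$ be block column $k$ of the identity and $\mathcal X_k$ its range. Padding $Q_k$ with zero rows, set
$$W_k=R^{-1}I_k,\qquad Y_k=R^{-1}Q_k,\qquad \mathcal C_k=\operatorname{range}(Y_k),\qquad \mathcal C_0=\{0\}.$$
These quantities involve only the first $k$ block columns of $R$, which are final after line 1 of step $k$.

**Lemma 3.1.** *Let $A$ be SPD.*

(a) *The columns of $(Y_{k-1}\ W_k)$ form an $A$-orthonormal basis of $\mathcal C_{k-1}+\mathcal X_k$, and $\|y\|_B=\|y\|_A$ on this space.*

(b) *The block approximated at step $k$ equals $\operatorname{diag}(Q_{k-1},I)(Y_{k-1}\ W_k)^TA_{:,k+1:\ell+1}$ before dropping and $Q_kY_k^TA_{:,k+1:\ell+1}$ afterwards.*

(c) *As $Z_k$ varies, $\mathcal C_k$ ranges over all subspaces of $\mathcal C_{k-1}+\mathcal X_k$. If $y\in\mathcal C_{k-1}+\mathcal X_k$ and $l<k$, then $y1_{[1,N_l]}\in\mathcal C_l$.*

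(d) *The off-diagonal rank of $B$ is at most $\max_kr_k$.*

*Proof.* Assume (a) and (b) for step $k-1$, and put $V=I_k-Y_{k-1}Y_{k-1}^TAI_k$. This matrix has full column rank, is $A$-orthogonal to $Y_{k-1}$, and satisfies $RV=I_kR_{k,k}$. Line 1 reads $R_{k,k}^TR_{k,j}=V^TAI_j$, and in particular $R_{k,k}^TR_{k,k}=V^TAV$. Hence $W_k=VR_{k,k}^{-1}$ is $A$-orthonormal and $R_{k,j}=W_k^TAI_j$.

Together with $Y_k=(Y_{k-1}\ W_k)Z_k$, this gives (b), (c), and the first part of (a). The second part holds because $R(Y_{k-1}\ W_k)$ has orthonormal columns.

Finally, split all matrices after block $k$. By (c), $(R^{-1})_{12}$ has rank at most $r_k$. So does $B_{12}=-R_{11}^TR_{11}(R^{-1})_{12}R_{22}$. □

We also need some elementary inequalities; (b) is of the kind used in substructuring [2]. Put $\|u\|_{(n)}^2=\mathcal E(u)+\|u\|^2/n$, and call an interval $J\subset[1,N]$ *interior* if $|J|\le\min_{x\in J}d_x$.

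**Lemma 3.2.** *Let $A$ satisfy (A1).*

(a) *If $u_x=0$ for $x>i$, then $\sum_{x\le i}|u_x|^2/(i-x+1)\le\mathcal E(u)$. If $u\in\mathbb R^N$ and $i\le N/2$, the sum is also at most $C\|u\|_A^2$. In particular, $\|u\|^2\le|J|\,\mathcal E(u)$ for $u$ supported in an interval $J$.*

(b) *There holds $\|u\|_\infty^2\le C\log(2n)\|u\|_{(n)}^2$, and $\|u1_I\|_{(n)}\le C\log(2n)\|u\|_{(n)}$ for intervals with $|I|\le n$. Likewise, $\|u1_I\|_A\le C\log N\,\|u\|_A$.*

(c) *If $u$ is supported in an interior interval, then $\|u\|_A^2\asymp\mathcal E(u)$.*

(d) *If $|\chi|\le1$ and $\chi$ is $\zeta$-Lipschitz, then $\mathcal E(\chi)\le C\zeta|\operatorname{supp}\chi|$ and $\mathcal E(\chi u)\le2\mathcal E(u)+C\zeta\|u\|^2$.*

(e) *If $u$ has total variation $O(1)$ and $\|u\|_1=O(n)$, then $|\hat u(\xi)|\le C/(|\xi|+1/n)$ and $\|u\|_{(n)}^2\le C\log(2n)$.*

*Proof.* For (a), keep only the pairs $x\le i<y$.

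For (b), join a point to an interval of length $n$ by $O(\log 2n)$ nested intervals $I_l$ with $|I_{l+1}|\le2|I_l|$. The squared difference of the means of $u$ over $I_l$ and $I_{l+1}$ is at most twice the contribution to $\mathcal E$ of the pairs in $I_l\times(I_{l+1}\setminus I_l)$. These sets of pairs are disjoint, so the Cauchy–Schwarz inequality bounds $\|u\|_\infty$. Then use $\mathcal E(u1_I)\le\mathcal E(u)+C\log(2n)\|u\|_\infty^2$. The argument for $\mathcal E_N$ is the same.

For (c), let $J$ be the interval. Pairs with a point outside $[1,N]$ contribute at most $C\|u\|^2/|J|$ to $\mathcal E(u)$, whereas the other pairs contribute at least $c\|u\|^2/|J|$.

Statement (d) follows from $\sum_{d\ge1}\min(1,\zeta d)^2/d^2\le C\zeta$, and (e) from summation by parts. □

The next lemma is the source of the price of orthogonality. For a general SPD preconditioner, Lemma 3.2(b) gives the same estimate with $\kappa(B^{-1}A)$ in place of $\lambda_{\max}(B^{-1}A)$.

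**Lemma 3.3.** *Let $A$ satisfy (A1), let $B$ be produced by Algorithm 2.1, and put $\lambda=\lambda_{\max}(B^{-1}A)$. Then $\lambda\ge1$ and, for every interval $I$ that is a union of blocks,*
$$\|u1_I\|_B^2\le C\lambda\log^2N\,\|u\|_B^2 .$$

*Proof.* Lemma 3.1(a) gives $\lambda\ge1$. It suffices to treat $I=[1,N_k]$. Write $u=u'+u''$, where $u'$ is spanned by the columns of $W_1,\dots,W_k$ and $u''$ by the other columns of $R^{-1}$. This splitting is $B$-orthogonal, and $u1_I=u'+u''1_I$. Since $u''1_I\in\mathcal C_k$,
$$\|u''1_I\|_B=\|u''1_I\|_A\le C\log N\,\|u''\|_A\le C\sqrt\lambda\,\log N\,\|u''\|_B.\qquad\square$$

### 3.2. Main theorem

We can now state the main result. Its two parts are proved in sections 3.3 and 3.4.

**Theorem 3.4 (main theorem).** *Let $A$ be an interface matrix and let $r\ge1$.*

(a) *Every preconditioner produced by Algorithm 2.1 with rank at most $r$ and block size at most $m$ satisfies*
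$$\kappa(B^{-1}A)\ge c\,\big(N/\log^3N\big)^{1/(2r)},$$
*where $c$ does not depend on $r$.*

(b) *With blocks of size one, the $Z_k$ can be chosen so that the rank is at most $r$ and*
$$\kappa(B^{-1}A)\le C_r(\log N)^{C_r}N^{1/(2r)}.$$

### 3.3. Lower bound

The argument removes one unit of rank at a time. A good preconditioner must couple distant indices. Such a coupling uses up one unit of rank throughout the gap that it crosses, so the argument can be repeated inside the gap with a smaller rank.

Let $H$ be a symmetric matrix indexed by an interval $J_r$, with off-diagonal rank at most $r$ for blocks of size one. Assume that, for all vectors $u$ and intervals $I$,
$$\mathcal E(u)\le\|u\|_H^2\le K\mathcal E(u),\qquad H_{xx}\ge\mu,\qquad\|u1_I\|_H^2\le\Pi\|u\|_H^2. \tag{3.1}$$
Put $|p|_J=\max\{p^Tu:\operatorname{supp}u\subset J,\ \mathcal E(u)\le1\}$. An interval $J\subset J_r$ is *$\nu$-reduced* if
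$$H_{xy}=D_{xy}+\sum_ip_i(x)q_i(y)\quad(x<y\text{ in }J),\qquad\sum_i\big(|p_i|_J^2+|q_i|_J^2\big)\le K, \tag{3.2}$$
where $D$ is indexed by $J$, is strictly upper triangular, and has off-diagonal rank at most $\nu$. Thus $J_r$ is $r$-reduced, and a single point is $0$-reduced.

For $a\le b$ in $J$, let $\beta(a,b)$ be the maximum of $u^TDv$ over all $u$ supported in $J\cap(-\infty,a]$ and $v$ supported in $J\cap(b,\infty)$ with $\mathcal E(u),\mathcal E(v)\le1$. By (3.1) and (3.2), $\beta(a,b)\le2K$. The *reach* of the representation (3.2) is the least real $s\ge1$ such that
$$\beta(a,b)\le2Ke^{1-(b-a)/s}\quad\text{for all }a\le b. \tag{3.3}$$

**Lemma 3.5.** *If $J$ is $\nu$-reduced with reach $s$ and $\nu\ge1$, then $J$ contains a $(\nu-1)$-reduced interval of length at least $s/48$.*

*Proof.* If $s<24$, take a single point. Otherwise (3.3) is an equality for some $a<b$, and $\beta:=\beta(a,b)\le2K$ forces $b-a\ge s$. Let $u,v$ attain $\beta$, and set
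$$J'=[a+1,a+\lfloor s\rfloor],\qquad p=Dv,\qquad q=D^Tu/\beta.$$
Then $|p|_{J'}\le\beta(a+\lfloor s\rfloor,b)\le e\beta$ and $|q|_{J'}\le2K/\beta$. After rescaling $p$ and $q$ by reciprocal factors, $|p|_{J'}^2+|q|_{J'}^2\le4eK$.

Wedderburn's formula [5] states that $M-Mvu^TM/(u^TMv)$ has rank one less than $M$ whenever $u^TMv\ne0$. Every cut inside $J'$ separates the supports of $u$ and $v$. Applying the formula to the off-diagonal block of $D$ at each such cut shows that the strictly upper triangular part of $D-pq^T$ on $J'$ has off-diagonal rank at most $\nu-1$. Adding the pair $(p,q)$ to (3.2) thus gives the required representation on $J'$, except that the sum of squares is only bounded by $12K$.

Now take 24 disjoint subintervals $J'_l\subset J'$ of length $\lfloor s/24\rfloor$. Disjointly supported vectors satisfy $\mathcal E(\sum u_l)\le2\sum\mathcal E(u_l)$. By duality, $\sum_l|z|_{J'_l}^2\le2|z|_{J'}^2$ for every vector $z$. Hence the sum of squares is at most $K$ on one of the $J'_l$. □

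Next we show that the reach cannot be small. The proof is a localization argument in the spirit of the IMS formula [11].

**Lemma 3.6.** *Let $J$ be $\nu$-reduced with reach $s$. Then, with an absolute constant $C$,*

(a) $|J|\le CK/\mu$ *if $\nu=0$;*

(b) $|J|\le CK^2s$;

(c) $|J|\le CK\Pi s\log(2K)$.

*Proof.* Translate $J$ to $[1,n]$, and let $f_x=\min(x,n+1-x)/n$ on $J$. Then $\|f\|^2\ge cn$. Put $f^\xi=(f_xe^{i\xi x})_x$ and
$$\Phi_G(g)=\sum_{x,y}G_{xy}f_xf_y\,g(y-x).$$
For finitely supported $g$,
$$\Phi_G(g)=\frac1{2\pi}\int\hat g(\xi)\,(f^\xi)^*Gf^\xi\,d\xi. \tag{3.4}$$
By Lemma 3.2(d), $\|f^\xi\|_H^2\le CK(1+n|\xi|)$. In particular, $\Phi_H(1)\le CK$.

We first bound the contribution of the pairs $(p_i,q_i)$. Let $g$ be even and nondecreasing on $d\ge0$, with $g(0)=0$ and $g\le1$. By Lemma 3.2(e), the transform of $g1_{[1,n]}$ is at most $C/(|\xi|+1/n)$ in modulus. By duality and Lemma 3.2(d),
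$$\int\frac{|\widehat{fp}|^2}{|\xi|+1/n}\,d\xi\le C\sup_u\frac{|p^T(fu)|^2}{\|u\|_{(n)}^2}\le C|p|_J^2 .$$
Parseval's identity and (3.2) therefore give
$$|\Phi_H(g)-2\Phi_D(g)|\le CK. \tag{3.5}$$
If $\nu=0$, then $D=0$. Taking $g=1_{d\neq0}$ gives $\mu\|f\|^2\le\Phi_H(1)-\Phi_H(g)\le CK$, which proves (a).

Now fix a smooth even function $\psi$, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For $w\ge1$, put
$$\phi_x=\psi(x/w),\qquad\chi(d)=\|\phi\|^{-2}\sum_x\phi_x\phi_{x+d}.$$
The sequence $\chi$ is even and nonincreasing on $d\ge0$. It satisfies $\chi(0)=1$ and has second differences $O(w^{-2})$. By Lemma 3.2(a),
$$\Phi_H(\chi)=\|\phi\|^{-2}\sum_t\|f\phi_{\cdot-t}\|_H^2\ge\frac{\|f\|^2}{4w+1}\ge\frac{cn}w. \tag{3.6}$$

For an integer $h\ge s$, set $h_l=2^lh$ and write $1-\chi=\sum_{l\ge0}g_l$, where
$$g_0=(1-\chi)\psi(\cdot/h),\qquad g_l=(1-\chi)\big(\psi(\cdot/h_l)-\psi(\cdot/h_{l-1})\big).$$
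Each $g_l$ is supported in $[-2h_l,2h_l]$, is $O(h_l^2/w^2)$, and has second differences $O(w^{-2})$. Consequently,
$$|\hat g_l(\xi)|\le\frac{Ch_l}{w^2}\min(h_l^2,\xi^{-2}),\qquad\int|\hat g_l|(1+h_l|\xi|)\,d\xi\le\frac{Ch_l^2}{w^2}. \tag{3.7}$$
The second bound follows from the Cauchy–Schwarz inequality and $\int|\hat g_l|^2(1+h_l|\xi|)^4d\xi\le Ch_l^5/w^4$.

Let $l\ge1$. Then $g_l$ vanishes for $|d|\le h_l/2$, so $\Phi_D(g_l)=0$ unless $h_l\le2n$. In that case, insert in both variables a partition of unity by hat functions whose supports have length $h_l/8$. Only $O(n/h_l)$ pairs of hats contribute, and the supports in each such pair are at least $h_l/4$ apart. The product of $f^\xi$ with a hat has energy $\mathcal E$ at most $C(1+h_l|\xi|)$. Using the Fourier representation of $g_l$ for each pair, together with (3.3) and (3.7), we get
$$|\Phi_D(g_l)|\le CKnh_lw^{-2}e^{-h_l/(4s)}.$$
Since (3.5) applies to $\sum_{l\ge1}g_l=(1-\chi)(1-\psi(\cdot/h))$, it follows that
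$$\Phi_H(\chi)\le CK+|\Phi_H(g_0)|+CKnsw^{-2}e^{-h/(4s)}. \tag{3.8}$$

To prove (b), take $h=\lceil s\rceil$; we may assume $h\le n$. By (3.4) and (3.7), $|\Phi_H(g_0)|\le CKnh/w^2$. Hence (3.6) and (3.8) give $cn/w\le CK+CKns/w^2$. Choosing $w$ to be a large constant multiple of $Ks$ proves (b).

To prove (c), take $h=\lceil4s\log(2K)\rceil$ and use the elementary bound
$$\min(h^2,\xi^{-2})\le\frac Ch\sum_{j=1}^h\frac{\sin^2(j\xi/2)}{\sin^2(\xi/2)}=\frac Ch\sum_{j=1}^h|\hat 1_{[1,j]}(\xi)|^2 .$$
For $j\le h\le w$, the vector $f1_{[t+1,t+j]}$ is the restriction of $f\phi_{\cdot-t}$ to an interval. Thus (3.4), (3.7), and the last inequality of (3.1) yield
$$|\Phi_H(g_0)|\le\frac{Ch}{w^2}\max_{j\le h}\sum_t\|f1_{[t+1,t+j]}\|_H^2\le\frac{C\Pi h}w\,\Phi_H(\chi).$$
Choose $w$ to be a large constant multiple of $\Pi h$. By (3.6), the last two terms of (3.8) then sum to at most $\Phi_H(\chi)/2$. Therefore $n\le CKw$. □

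*Proof of Theorem 3.4(a).* Write $\kappa=\kappa(B^{-1}A)$ and $\lambda=\lambda_{\max}(B^{-1}A)$. We may assume that $N$ is large and $\kappa\le N$. Let $J_r$ index the blocks contained in an interior interval of length $\lfloor N/3\rfloor$, so that $|J_r|\ge cN$. Let the columns of $P$ be the indicator vectors of these blocks. Since the block size is bounded, $\|Pu\|_A^2\asymp\mathcal E(Pu)\asymp\mathcal E(u)$.

We have $A\le\lambda B\le\kappa A$. By Lemmas 3.1 and 3.3, a suitable constant multiple $H$ of $\lambda P^TBP$ satisfies (3.1) with
$$K=C\kappa,\qquad\mu=c\lambda,\qquad\Pi=C\lambda\log^2N .$$
Lemma 3.5 provides $\nu$-reduced intervals $J_\nu$ with $J_r\supset\dots\supset J_0$. Apply Lemma 3.6(b) to $J_r,\dots,J_2$, part (c) to $J_1$, and part (a) to $J_0$. This gives
$$cN\le(CK^2)^{r-1}\cdot CK\Pi\log(2K)\cdot\frac{CK}\mu\le(C\kappa)^{2r}\log^3N,$$
because $\lambda$ cancels in $\Pi/\mu$. □

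### 3.4. Sharpness

We now prove Theorem 3.4(b). In this subsection the constants may depend on $r$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C(\log N)^CY$. For positive quantities, $X\approx Y$ means $X\lesssim Y\lesssim X$. We may assume that $N$ is large.

**The retained directions.** Split $[1,N]$ dyadically from both ends into $O(\log N)$ interior intervals, and set $\mathcal C_k=\{0\}$ at the last index of each. On intervals shorter than $(\log N)^{C_0}$, drop everything.

Translate any other interval to $[1,n]$, and put
$$K=\lceil n^{1/(2r)}\rceil,\qquad k_j=K^{2j-2},\qquad z_j=K^{1-2j},\qquad\rho_j=e^{-z_j}.$$
For $j=1,\dots,r$ and $k<n$, define
$$t_j(x)=\begin{cases}0,&x<k_j,\\ 1/K,&x=k_j,\\ e^{z_j(x-k_j)}-1,&x>k_j,\end{cases}\qquad\mathcal C_k=\operatorname{span}\{t_j1_{[1,k]}:j\le r\}. \tag{3.9}$$
By Lemma 3.1(c), this is an admissible choice of rank at most $r$. The isolated value $1/K$ lets a new direction enter gradually, so that it does not disturb the earlier ones.

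Let $w_k$ be the coordinate vector $e_k$ minus its $A$-orthogonal projection onto $\mathcal C_{k-1}$. By Lemma 3.2(a) and (c), $\|w_k\|_A\asymp1$. Since $W_k=w_k/\|w_k\|_A$,
$$\Big\|\sum_k\alpha_kw_k\Big\|_B\asymp\|\alpha\|. \tag{3.10}$$

Write $\|\cdot\|_*=\|\cdot\|_{(n)}$ and $\langle u,v\rangle=u^TTv$. On vectors supported in $[1,n]$, the norms $\|\cdot\|_A$, $\|\cdot\|_T$, and $\|\cdot\|_*$ are equivalent. The exponent $C_0$ is fixed last, so that $K\ge\log^2N$ and every $\tilde O(1/K)$ term below is as small as needed.

**Profiles.** At step $k$, we identify a sequence $\varphi$, indexed by the lag $d\in\mathbb Z$, with the vector $x\mapsto\varphi(k-x)$. Let $\delta_d$ be the unit sequence at lag $d$. For $1\le\tau\le\infty$, put
$$\varphi_{j,\tau}(d)=\frac{\rho_j^d-\rho_j^\tau}{1-\rho_j^\tau}\quad(1\le d\le\tau),\qquad\varphi_{j,\tau}(d)=0\quad\text{otherwise},$$
and let $\varphi_j=\varphi_{j,\infty}$. If $\tau=k-k_j\ge1$, then
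$$\frac{t_j1_{[1,k-1]}}{t_j(k)}=\varphi_{j,\tau}+\sigma\delta_\tau,\qquad\sigma=\frac1{K(e^{z_j\tau}-1)}\le\frac{k_j}\tau. \tag{3.11}$$
Moreover, $\sigma\ge k_j/(2\tau)$ when $\tau\le8k_j$. The sequence $1_{d\ge1}-\varphi_{j,\tau}$ has values in $[0,1]$ and is $(z_j+1/\tau)$-Lipschitz.

Let $w^{(j)}=\delta_0+\sum_{i\le j}b_i^{(j)}\varphi_i$ be $T$-orthogonal to $\varphi_1,\dots,\varphi_j$. This is a stationary prediction error filter with prescribed poles, as used in maximum entropy spectral estimation; cf. [3]. Put
$$\mu_j=-\sum_{d\ge1}(Tw^{(j)})(d).$$
The next lemma shows that the profiles form a well-conditioned basis, and determines the sign and size of the coefficients.

**Lemma 3.7.** *Let $1\le j\le r$.*

(a) *Let $\varphi=\varphi_{j,\tau}+\sigma\delta_\tau$ with $\sigma\ge0$, where $\tau>8k_j$ or $\sigma\ge1/16$, and where $\sigma=0$ if $\tau=\infty$. Then $u=\sum_{i<j}\alpha_i\varphi_i+\alpha\varphi$ satisfies*
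$$\|u\|_T\approx\|u\|_*\approx\sum_{i<j}|\alpha_i|+(1+\sigma)|\alpha|.$$

(b) *The $b_i^{(j)}$ are positive, $b_i^{(j)}\approx K^{1-i}$, $\|w^{(j)}\|_1\approx K^j$, and $\mu_j\approx K^{-j}$. The last two relations also hold for $j=0$. Moreover,*
$$\langle w^{(j-1)},\varphi_{j,\tau}\rangle=-\mu_{j-1}+\tilde O\big(K^{-j}+K^{j-1}/\tau\big). \tag{3.12}$$

*Proof.* The upper bounds in (a) follow from Lemma 3.2(e). For the lower bounds, put $S=\sum_{i<j}|\alpha_i|$.

For finite $\tau$, there holds $u(\tau)-u(\tau+1)=\alpha\sigma+O(S/K)$. For $\tau>8k_j$, there holds $u(k_j)=\alpha\varphi_{j,\tau}(k_j)+O(S/K)$, with $\varphi_{j,\tau}(k_j)\ge1/2$. In all cases, therefore,
$$(1+\sigma)|\alpha|\le C\|u\|_\infty+CS/K.$$
For $i<j$ and $d\in\{k_i,k_i+1\}\setminus\{\tau\}$,
$$u(d)=\sum_{i\le l<j}\alpha_l+O(|\alpha|+S/K).$$
It follows that $S+(1+\sigma)|\alpha|\le C\|u\|_\infty\lesssim\|u\|_*$. The term $\|u\|^2/n$ in $\|u\|_*^2$ is at most $C(S+(1+\sigma)|\alpha|)^2/K$ and can be absorbed. This proves (a).

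For (b), we first establish the identity
$$2\mu_j\sum_dw^{(j)}(d)=\|w^{(j)}\|_T^2\asymp1. \tag{3.13}$$
Write $w=w^{(j)}$, $g=Tw$, and $\Gamma(l)=\sum_dg(d)w(d+l)$. The sequence $\Gamma$ is even, and its sum vanishes because $\hat T(0)=0$. Let $\Gamma_+(l)$ be the same sum restricted to $d\ge1$.

For $l<0$ we have $\Gamma_+(l)=\Gamma(l)$. For $l\ge0$ we have $\Gamma_+(l)=0$, because $w(\cdot+l)1_{d\ge1}$ is a combination of $\varphi_1,\dots,\varphi_j$. Hence
$$-\tfrac12\Gamma(0)=\sum_{l<0}\Gamma(l)=\sum_l\Gamma_+(l)=-\mu_j\sum_dw(d).$$
Also $c\le\Gamma(0)\le T_{00}$, since $w(0)-w(-1)=1$ and $w$ is an orthogonal projection of $\delta_0$. This proves (3.13).

If $\chi$ is $\zeta$-Lipschitz with values in $[0,1]$ and $\zeta\ge z_r$, then (A2) and the zero row sums of $T$ give
$$\|T\chi\|_\infty\le C\sum_{d\ge1}\frac{\min(1,\zeta d)}{d^2}\lesssim\zeta.$$
Taking $\chi=1_{d\ge1}-\varphi_{j,\tau}$ shows that $\|w^{(j-1)}\|_1\approx K^{j-1}$ implies (3.12).

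We now use induction, starting from $w^{(0)}=\delta_0$ and $\mu_0=T_{00}/2$. Denote by $\varphi^\perp=\varphi-\sum_{i<j}\pi_i\varphi_i$ the component of $\varphi$ that is $T$-orthogonal to $\varphi_1,\dots,\varphi_{j-1}$. For $\varphi$ as in (a),
$$|\pi_i|\lesssim1+\sigma,\qquad\|\varphi^\perp\|_T\approx\|\varphi^\perp\|_*\approx1+\sigma. \tag{3.14}$$
By (3.12) with $\tau=\infty$,
$$w^{(j)}=w^{(j-1)}+b_j^{(j)}\varphi_j^\perp,\qquad b_j^{(j)}=\frac{\mu_{j-1}(1+\tilde O(1/K))}{\|\varphi_j^\perp\|_T^2}\approx K^{1-j}.$$
The earlier coefficients change by factors $1+\tilde O(1/K)$ and remain positive. Thus $\sum_dw^{(j)}(d)=\|w^{(j)}\|_1\approx K^j$, and (3.13) gives $\mu_j\approx K^{-j}$. □

We next compare the actual vectors $w_k$ with explicit ones. Index $k$ is in *phase $j$* if $k_j<k\le k_{j+1}$. For such $k$, put $\tau=k-k_j$ and
$$\tilde w_k=\begin{cases}w^{(j-1)},&\tau\le8k_j,\\ w^{(j-1)}+\beta_\tau\varphi_{j,\tau}^\perp,&\tau>8k_j,\end{cases}$$
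where, in the second case, $\beta_\tau=\mu_{j-1}/\|\varphi_{j,\tau}^\perp\|_T^2\approx K^{1-j}$.

**Lemma 3.8.** *There holds $\sum_{k=2}^n\|w_k-\tilde w_k\|_*^2\lesssim1$.*

*Proof.* Fix $k$ in phase $j$. Let $\varphi$ be the profile (3.11), and put $w=w^{(j-1)}$ and $g=Tw$. Note that $\|g\|\le C\|w\|_T\le C$. The vector
$$w'=w-\langle w,\varphi\rangle\varphi^\perp/\|\varphi^\perp\|_T^2$$
is $T$-orthogonal to $\mathcal V=\operatorname{span}(\varphi_1,\dots,\varphi_{j-1},\varphi)$. By (3.12),
$$\langle w,\varphi\rangle=-\mu_{j-1}+\sigma g(\tau)+\tilde O(K^{-j}+K^{j-1}/\tau). \tag{3.15}$$
The bounds on $\sigma$ imply
$$|\langle w,\varphi\rangle|\lesssim(1+\sigma)\big(|g(\tau)|+K^{1-j}\big). \tag{3.16}$$
For $\tau\le8k_j$, combine (3.16) with (3.14). For $\tau>8k_j$, combine (3.15) with (3.14) and $\|\varphi^\perp-\varphi_{j,\tau}^\perp\|_*\lesssim\sigma\le k_j/\tau$. In both cases,
$$\|w'-\tilde w_k\|_*\lesssim|g(\tau)|+K^{-j}+K^{j-1}/\max(\tau,k_j). \tag{3.17}$$
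Since $\|\varphi^\perp\|_1\lesssim(1+\sigma)K^{2j-1}$, estimate (3.16) also gives $\|w'\|_1\lesssim\sqrt n+n|g(\tau)|$.

For $i<j$ we have $z_i(k-k_i)\ge K/2$. Hence $t_i1_{[1,k-1]}/t_i(k)$ differs from $\varphi_i$ by at most $N^{-10}$ in the 1-norm. Let $\iota$ be the linear map that replaces each such $\varphi_i$ by this vector and fixes $\varphi$ and $\delta_0$. Then $\iota\mathcal V=\mathcal C_{k-1}$. By Lemma 3.7(a),
$$\|\iota w'-w'\|_1\lesssim N^{-10},\qquad\|\iota y'-y'\|_1\lesssim N^{-10}\|y'\|_T\quad(y'\in\mathcal V).$$

The vector $y=\iota w'-w_k$ lies in $\mathcal C_{k-1}$, so that
$$\|y\|_A^2=y^T(A-T)\iota w'+\langle y,\iota w'\rangle .$$
The last term is $\tilde O(N^{-10}\|y\|_A)$, because $w'$ is $T$-orthogonal to $\mathcal V$. By (A3), the entries of $A-T$ on our interior interval are $\tilde O(n^{-2})$. By Lemma 3.2(a), $\|y\|_1\le Cn\|y\|_A$. Therefore
$$\|w_k-w'\|_*\lesssim n^{-1/2}+|g(\tau)|.$$
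The squares of this bound and of (3.17) sum to $\tilde O(1)$ over $\tau\le\min(n,K^{2j})$. □

Put $\eta=(\log N)^{-C_1}$. By Lemma 3.8, we can partition $[1,n]$ into $\tilde O(\eta^{-2})$ intervals, called *pieces*. Each piece $I$ is either a single point, or lies in one phase $j$ and has the following two properties:

- $\sum_{k\in I}\|w_k-\tilde w_k\|_*^2\le\eta^2$;
- either $\tau\le8k_j$ throughout $I$, or $\tau>8k_j$ and $|I|\le\eta\tau$ throughout $I$.

On a piece, the inverse factor is close enough to a convolution to be estimated through its symbol.

**Lemma 3.9.** *Let $C_1$ be sufficiently large. If $\alpha$ is supported in a piece $I$ and $v=\sum_k\alpha_kw_k$, then*
$$\|\alpha\|+\|v\|_*\lesssim\|v1_I\|_*\lesssim\sqrt K\,\|\alpha\|. \tag{3.18}$$

*Proof.* For a single point, (3.18) follows from $\|w_k\|_A\asymp1$. Otherwise let $I=[a+1,a']$ and $\tilde v=\sum_k\alpha_k\tilde w_k$. Then $\|v-\tilde v\|_*\le\eta\|\alpha\|$. By Lemma 3.2(b), it suffices to prove (3.18) for $\tilde v$ with constants independent of $C_1$.

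Let $j'=j-1$ if $\tau\le8k_j$ on $I$, and $j'=j$ otherwise. Then $|I|\le8K^{2j'}$. Write $\tilde v=\alpha+\sum_{i\le j'}u_i$, where $u_i$ collects the multiples of $\varphi_i$ for $i<j$, and $u_j$ those of $\varphi_{j,\tau}$. Put $b_i=b_i^{(j-1)}$ for $i<j$. If $j'=j$, let $b_j$ be one of the values of $\beta_\tau$ on $I$.

*Step 1: reduction to convolutions.* Define $(E_i\alpha)_x=\sum_{k>x}\rho_i^{k-x}\alpha_k$. We claim that
$$u_i=b_iE_i\alpha^{(i)}\ \text{ on }[a,\infty),\qquad\operatorname{supp}\alpha^{(i)}\subset I,\qquad\|\alpha^{(i)}-\alpha\|\lesssim(\eta+1/K)\|\alpha\|. \tag{3.19}$$
For $i<j$, this holds because the coefficient of $\varphi_i$ in $\tilde w_k$ is $b_i(1+\tilde O(1/K))$.

For $i=j$, let $\tau\le\tau'\le(1+\eta)\tau$. The sequence $\varphi_{j,\tau'}-\varphi_{j,\tau}$ is nonnegative and unimodal, with maximum
$$1-\frac{1-\rho_j^\tau}{1-\rho_j^{\tau'}}\le\eta.$$
By Lemma 3.2(e), $\beta_\tau=b_j(1+\tilde O(\eta))$ on $I$. Furthermore, for $a\le x<k$,
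$$\varphi_{j,\tau}(k-x)=\rho_j^{k-x}-\frac{e^{z_j}-1}{e^{z_j\tau}-1}\sum_{x<y\le k}\rho_j^{y-x}.$$
The fraction is at most $1/\tau\le\eta/|I|$. The last term thus amounts to applying $E_j$ after a matrix on $I$ of norm at most $\eta$. This proves (3.19).

*Step 2: the bound on $\alpha$.* We have $b_i\lesssim1/K$ for $i\ge2$. By Lemma 3.2(a), $\|\varphi_{1,\tau}\|_T\to\infty$ as $\min(\tau,K)\to\infty$, and $b_1$ only involves $\tau\ge1/\eta$. Hence $\sum b_i\le1$ for large $N$.

The upper triangular convolution $F=\mathrm{Id}+\sum b_iE_i$ has the symbol
$$F(\zeta)=1+\sum_ib_iE_i(\zeta)=1-\frac12\sum_ib_i+\frac12\sum_ib_i\frac{1+\rho_i\zeta}{1-\rho_i\zeta},\qquad E_i(\zeta)=\frac{\rho_i\zeta}{1-\rho_i\zeta}.$$
For $|\zeta|\le1$, the fractions $(1+\rho_i\zeta)/(1-\rho_i\zeta)$ have positive real parts, and their imaginary parts have a common sign. Therefore
$$|F(\zeta)|\ge c\Big(1+\sum_ib_i|E_i(\zeta)|\Big).$$
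In particular, $F^{-1}$ is upper triangular and $\|b_iF^{-1}E_i\|\le C$. On the unit circle,
$$|F(e^{i\xi})|\gtrsim1+\sum_{i\le j'}\frac{K^{1-i}}{|\xi|+K^{1-2i}}\ge c\big(|\xi|+K^{-2j'}\big)^{-1/2}.$$
For the last inequality, use term $i$ when $K^{-2i}\le|\xi|\le\pi K^{2-2i}$, and the last term when $|\xi|\le K^{-2j'}$.

By triangularity and (3.19), there holds on $I$
$$\alpha=F^{-1}(\tilde v1_I)-\sum_ib_iF^{-1}E_i(\alpha^{(i)}-\alpha).$$
The last sum has norm at most $\|\alpha\|/2$. Using $|I|\le8K^{2j'}$ and Lemma 3.2(a), we obtain $\|\alpha\|\lesssim\|\tilde v1_I\|_*$.

*Step 3: the upper bound.* The symbol of $E_i$ gives
$$\|b_iE_i\alpha^{(i)}\|_*\le Cb_iz_i^{-1/2}\|\alpha\|\lesssim\sqrt K\|\alpha\|.$$
With Lemma 3.2(b), this proves the right inequality in (3.18).

*Step 4: the part of $\tilde v$ to the left of $I$.* Put $U_i=\sum_{l\ge i}u_l$. We use the bounds $|E_l(\zeta)|\le1/z_l$ and $|(1-\zeta)E_l(\zeta)|\le2$. They show that $\|(\tilde v-U_i)1_I\|\lesssim K^{i-1}\|\alpha\|$, and that the first differences of $U_i$ on $[a,a']$ have Euclidean norm $\tilde O(K^{1-i}\|\alpha\|)$.

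If $|I|\ge K^{2i-2}$, one of the first $K^{2i-2}$ points of $I$ satisfies $|\tilde v-U_i|\lesssim\|\alpha\|$. Otherwise we use the point $a'$, where $U_i$ vanishes. In both cases $U_i$ changes by $\tilde O(\|\alpha\|)$ between $a$ and the chosen point. Hence, for every $i$,
$$|u_i(a)|\lesssim\|\alpha\|+\|\tilde v1_I\|_\infty\lesssim\|\tilde v1_I\|_* .$$
On $x\le a$, the vector $u_i$ equals $u_i(a)$ times a monotone sequence with values in $[0,1]$ and 1-norm $O(n)$. Lemma 3.2(e) now gives $\|\tilde v\|_*\lesssim\|\tilde v1_I\|_*$. □

*Proof of Theorem 3.4(b).* With $C_1$ and $C_0$ fixed, there are $\tilde O(1)$ pieces. Summing (3.18) over them and using (3.10) gives $\|u\|_A\lesssim\sqrt K\|u\|_B$ for $u$ supported in $[1,n]$.

Conversely, let $u$ be supported in a piece $I=[a+1,a']$. By triangularity, some $v=\sum_{k\in I}\alpha_kw_k$ satisfies $v1_I=u$. Then $v-u\in\mathcal C_a$, so Lemma 3.1(a), (3.10), and (3.18) give
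$$\|u\|_B\le\|v\|_B+\|v-u\|_A\lesssim\|u\|_A .$$
On the short dyadic intervals, where $B$ is diagonal, Lemma 3.2(a) gives $\|u\|_B\approx\|u\|_A$.

Finally, $B$ is block diagonal with respect to the $O(\log N)$ dyadic intervals. The triangle inequality and Lemma 3.2(b) yield
$$\|u\|_B\lesssim\|u\|_A\lesssim N^{1/(4r)}\|u\|_B\qquad\text{for all }u\in\mathbb R^N.\qquad\square$$

### 3.5. Unconstrained preconditioners

To measure the price of orthogonality, we record the benchmark mentioned in the introduction. Its upper bound uses the familiar geometric interlacing of zeros and poles in rational approximation of the square root.

**Proposition 3.10.** *Let $A$ be an interface matrix, and fix $r\ge1$ and the bound $m$ on the block size. The infimum of $\kappa(B^{-1}A)$ over all SPD matrices $B$ of off-diagonal rank at most $r$ is $\asymp N^{1/(2r+1)}$.*

*Proof.* Let $L$ be the Laplacian of the path with $N$ vertices. The Fourier coefficients of $2|\sin(\xi/2)|$ are $-4/(\pi(4d^2-1))$. By even reflection, $L^{1/2}$ has zero row sums and $-(L^{1/2})_{xy}\asymp|x-y|^{-2}$ for $x\ne y$. Hence $A$ is spectrally equivalent to $\Lambda=(L+N^{-2}I)^{1/2}$, whose spectrum lies between $1/N$ and 3.

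Put $\theta=N^{1/(2r+1)}$, $a_i=\theta^i/N$, and
$$B=\prod_{j=1}^r(\Lambda^2+a_{2j-1}^2I)(\Lambda^2+a_{2j}^2I)^{-1}.$$
The inverse of a tridiagonal matrix has off-diagonal rank at most one. By partial fractions, $B$ therefore has off-diagonal rank at most $r$. Within a factor $2^r$, the eigenvalues of $\Lambda^{-1}B$ are the values of
$$x^{-1}\prod_j\frac{\max(x,a_{2j-1})^2}{\max(x,a_{2j})^2}$$
on the spectrum of $\Lambda$. Between consecutive points of $a_0=1/N,\dots,a_{2r+1}=1$, this function alternately decreases and increases by the factor $\theta$. Thus $\kappa(B^{-1}A)\le C_r\theta$.

For the lower bound, repeat the proof of Theorem 3.4(a) with $\mu=1$, using Lemma 3.6(b) for $J_1$ as well. This does not require orthogonality, and gives $cN\le(C\kappa)^{2r+1}$. □

### 3.6. Truncated SVD

The directions (3.9) include vectors that are only weakly coupled to the remaining unknowns. Truncated SVD cannot retain such vectors. As a result, it does not improve on the order of $\kappa(A)$.

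**Theorem 3.11.** *Let $A$ be an interface matrix and let the block size be at most $m$. Suppose that Algorithm 2.1 uses truncated SVD with a fixed absolute threshold, a fixed relative threshold, or a fixed maximal rank $r$. Then $\kappa(B^{-1}A)\ge cN$, where $c>0$ also depends on the (positive) threshold or on the rank.*

*Proof.* Let $N$ be large, and let $J$ be the set of indices between $N/4$ and $N/2$. By Lemma 3.1(b), the singular values at step $k$ are those of the map
$$y\mapsto(Ay)1_{[N_k+1,N]}$$
on $\mathcal C_{k-1}+\mathcal X_k$, equipped with the $A$-norm. The retained ones belong to its restriction to $\mathcal C_k$.

Call a step *good* if all retained singular values are at least $\sigma$. We claim that there are $\sigma>0$ and $q$, independent of $N$, such that any $q$ consecutive steps with $N_k\in J$ include a good one. This is immediate for an absolute threshold. For a relative threshold, take $y=e_{N_k}$. Since $T$ is not diagonal, (A3) shows that the largest singular value is bounded below.

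For a fixed rank we use Kronecker's theorem [6, Chapter XV]: an infinite Hankel matrix has finite rank if and only if its generating function is rational. Since $\hat T(\xi)\asymp|\xi|$, the symbol is not rational in $e^{i\xi}$. Hence, for some $q$, the block $(T_{xy})$ with $i-q<x\le i<y\le i+q$ has rank greater than $r$. By (A3), the corresponding block of $A$ at $i=N_k\in J$ is at distance at least $c$ from all matrices of rank at most $r$.

Let $\epsilon$ be the largest singular value dropped in steps $k-q+1,\dots,k$. For a row $x$ of that block, project $e_x$ successively, $A$-orthogonally, onto $\mathcal C_l,\dots,\mathcal C_k$, where $l$ is the block containing $x$. Each projection changes $(Ay)1_{[N_k+1,N]}$ by at most $C\epsilon$, and the final vector lies in a space of dimension at most $r$ that does not depend on $x$. Thus $\epsilon$ is bounded below. The step that drops $\epsilon$ is good, which proves the claim.

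At a good step with $i=N_k\in J$, Lemma 3.2(a), (A2), and the Cauchy–Schwarz inequality give, for $y\in\mathcal C_k$,
$$\sum_{x\le i}\frac{y_x^2}{i-x+1}\le C\|(Ay)1_{[i+1,N]}\|^2\le C\Big(\sum_{x\le i}\frac{|y_x|}{(i-x+1)^{3/2}}\Big)^2\le C_2\sum_{x\le i}\frac{y_x^2}{(i-x+1)^{3/2}}.$$
In other words,
$$\sum_{x\le i}\omega(i-x+1)\,y_x^2\le0,\qquad\omega(d)=d^{-1}-C_2d^{-3/2}. \tag{3.20}$$

Now take any $k$ with $N_k\in J$ and any $y\in\mathcal C_k$. By Lemma 3.1(c), (3.20) holds at every good cut $i\in J$ with $i\le N_k$. Sum these inequalities with weights $e^{(N_k-i)/M}$. The coefficient of $y_x^2$ is $e^{(N_k-x)/M}\Omega_x$, where
$$\Omega_x=\sum_{i\ge x}e^{-(i-x)/M}\omega(i-x+1)$$
and the sum runs over these cuts.

Choose $d_0$ so that $\omega(d)\ge1/(2d)$ for $d>d_0$. Then $\Omega_x\ge-C$ for all $x$, uniformly in $M$, and $\Omega_x\ge0$ for $x\le N/4-d_0$. Since good cuts have bounded gaps, $\Omega_x\ge c\log M-C$ for $N/4-d_0<x\le N_k-M$. Fix $M$ so that the last bound exceeds 1. We obtain
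$$\sum_{x\in J}e^{(N_k-x)/M}y_x^2\le C\sum_{x>N_k-M}y_x^2\le C\|y\|_A^2,$$
and consequently $\|y1_J\|_1\le C\|y\|_A$.

Let $w$ be a column of $W_k$ with $N_k\le N/2$. It has unit $A$-norm, so its entries in block $k$ are bounded by Lemma 3.2(a). The rest of $w$ lies in $\mathcal C_{k-1}$ and has bounded $A$-norm. Hence $\|w1_J\|_1\le C$.

Finally, let $u$ be the hat function of height one supported between $N/4$ and $N/2-m$. It is a combination of these columns, with a coefficient vector of norm $\|u\|_B$. Therefore
$$cN\le\|u\|_1\le C\sqrt N\,\|u\|_B.$$
Since $\|u\|_A\le C$, this gives $\lambda_{\min}(B^{-1}A)\le C/N$, whereas $\lambda_{\max}(B^{-1}A)\ge1$. □

## 4. Model problem

It remains to check that the analysis covers the problem of [9, section 4.1]. This is $-\Delta u+\varepsilon u=f$ on the unit square, with Neumann conditions and fixed $\varepsilon>0$. We use the mesh size $h=1/(N-1)$ and the usual mirror treatment of the boundary. The symmetric five-point matrix is
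$$L\otimes M+M\otimes L+\varepsilon h^2M\otimes M,\qquad M=\operatorname{diag}(\tfrac12,1,\dots,1,\tfrac12),$$
where $L$ is the path Laplacian. Let $A$ be its Schur complement on the middle grid line, which lies $n_1=\lfloor N/2\rfloor$ and $n_2=N-1-n_1$ steps from the two sides parallel to it.

**Proposition 4.1.** *This matrix $A$ is an interface matrix, with constants depending only on $\varepsilon$.*

*Proof.* The matrix $M^{-1}L$ is the second difference operator on evenly reflected sequences of period $2(N-1)$. Separation of variables shows that $M^{-1}A$ acts on these sequences as the convolution with symbol
$$G(\xi)=\sinh\vartheta\,\big(\tanh(n_1\vartheta)+\tanh(n_2\vartheta)\big),\qquad\cosh\vartheta=2-\cos\xi+\tfrac12\varepsilon h^2 .$$
In terms of the Fourier coefficients $G_d$,
$$A_{xy}=M_{xx}M_{yy}\sum_{l\in\mathbb Z}\big(G_{x-y+2l(N-1)}+G_{x+y-2+2l(N-1)}\big). \tag{4.1}$$

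We have $G\asymp\vartheta\asymp|\xi|+1/N$. Replacing $G$ by $\pi|\xi|-\xi^2/2+1/N$ in (4.1) thus gives a spectrally equivalent matrix. Its row sums are $M_{xx}/N$, and its off-diagonal entries are negative with modulus $\asymp|x-y|^{-2}$. This proves (A1).

Let $\hat T=2\sinh\vartheta_0$, where $\cosh\vartheta_0=2-\cos\xi$. Then $\hat T\asymp|\xi|$, and
$$|G-\hat T|\le C(\vartheta-\vartheta_0)+C\vartheta e^{-cN\vartheta}\le C/(N^2\vartheta).$$
Hence $|G_d-T_{0d}|\le C\log N/N^2$.

The derivative $G'$ has variation bounded uniformly in $N$. Indeed, $\vartheta$ is monotone for $0\le\xi\le\pi$. Its derivative $\sin\xi/\sinh\vartheta$ is bounded and has boundedly many intervals of monotonicity, because its square is a ratio of quadratics in $\cos\xi$. Moreover,
$$\frac{dG}{d\vartheta}=\sum_{i=1}^2\Big(\cosh\vartheta\,\tanh(n_i\vartheta)+\frac{\sinh\vartheta}\vartheta\cdot\frac{n_i\vartheta}{\cosh^2(n_i\vartheta)}\Big)$$
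is uniformly bounded and has uniformly bounded variation. It follows that $|G_d|\le C(1+|d|)^{-2}$. Letting $N\to\infty$ gives the same bound for $T_{0d}$.

In (4.1), every index other than that of the term $G_{x-y}$ has modulus at least $\max(|x-y|,\min(d_x,d_y)-1)$. Summing the series gives (A2), and gives (A3) when $\min(d_x,d_y)\ge2$. In the remaining case, (A3) follows from (A2). □

## 5. Concluding remarks

For interface matrices and the SSS factorization with nested bases and bounded blocks, we have determined the best conditioning that orthogonal dropping of fixed rank can achieve, up to logarithmic factors. The exponent is $1/(2r)$, against $1/(2r+1)$ without the orthogonality requirement. The loss comes from the exact agreement of $A$ and $B$ on the spaces $\mathcal C_{k-1}+\mathcal X_k$, which is also what prevents breakdown. One additional unit of rank more than compensates for it.

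The choice of directions matters much more. Truncated SVD gives an exponent of at least 1 at every fixed rank, whereas the directions (3.9) already give $1/2$ at rank one.

These statements are asymptotic. We have not optimized the logarithmic factors in Theorem 3.4, and the constant in Theorem 3.11 may be very small for tight thresholds, so the results do not locate a practical crossover size. They also do not cover the hierarchical and one-level patterns of [9] at fixed local rank, for which the off-diagonal rank considered here may grow with $N$.
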